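\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rca}{\rho_{\rm CA}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\hx}{\hat{\bm x}}
\newcommand{\hr}{\hat{\bm r}}

\begin{document}
\title{The debiased complex LASSO under the row-orthogonal design model: a proof by comparing volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Na, Huang, Liu, Takahashi, Kabashima and Wang derived by statistical mechanics that the debiased complex LASSO has Gaussian errors under a random row-orthogonal design. They also gave formulas for the debiasing coefficient and the variance. We prove these three statements by a short direct argument, which applies to unitarily invariant designs of bounded norm. Convexity gives a lower bound on the volume of approximate solutions near a LASSO solution. A first moment bound shows that approximate solutions with non-Gaussian errors cannot fill this volume. The proof needs no replicas, message passing, Gaussian comparison inequality or strong convexity. It follows that the associated radar detector attains its prescribed false alarm rate.
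\end{abstract}

\noindent\textbf{\emph{Key words:}} compressed sensing, radar detection, debiased LASSO, row-orthogonal matrix, area formula

\section{Introduction}

A compressed sensing radar observes a scene $\bm x_0\in\C^N$ through $M<N$ noisy samples
\begin{equation}
\bm y=\bm A\bm x_0+\bm\xi .
\end{equation}
For many waveforms the matrix is row-orthogonal, $\bm A\bm A^H=\bm I_M$. The receiver has to test $x_{0,i}=0$ against $x_{0,i}\ne0$ in each cell, at a prescribed false alarm rate. For a fixed $\lambda>0$, it may start from a complex LASSO solution
\begin{equation}
\hx\in\arg\min_{\bm x}F(\bm x),\qquad F(\bm x)=\tfrac12\|\bm y-\bm A\bm x\|^2+\lambda\sum_i|x_i| ,
\end{equation}
and form the debiased estimator
\begin{equation}\label{eq:deb}
\hx^{\rm d}=\hx+\hr/\Lambda,\qquad \hr=\bm A^H(\bm y-\bm A\hx).
\end{equation}
A threshold can be set once we know a coefficient $\Lambda$ that makes the error $\hx^{\rm d}-\bm x_0$ Gaussian, and the variance of that error.

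For Gaussian matrices, this question was studied through approximate message passing in \cite{BM} for real data and in \cite{CAMP} for complex data. Takahashi and Kabashima \cite{TK} treated real rotationally invariant matrices by statistical mechanics, and Na et al.\ \cite{Na} carried that analysis to the complex row-orthogonal model. The main result of \cite{Na} has three parts: the limiting law of the LASSO (Claim 3.1), the coefficient (Claim 3.2 and its two corollaries), and the variance (Claim 3.5). Their derivation rests on the replica symmetric ansatz and the expectation consistent approximation.

Our contribution is a proof of all three parts, with almost sure convergence and for every $\lambda>0$. The idea is to measure the set of points that nearly satisfy the optimality condition, weighting each point by the Jacobian of that condition. Near any solution this weighted volume is at least the volume of a small ball. On the other hand, the expected weight of a fixed point is a probability times a mean determinant. In suitable coordinates the spectrum of $\bm A$ cancels between these two factors. What remains, up to a power of $N$, is a rotation invariant measure for the debiased error. The error must therefore look like a typical point of a sphere, and so its entries look Gaussian.

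Section~\ref{sec:det} describes the detector and compares the proof with earlier work. Section~\ref{sec:main} states and proves the main results, and Section~\ref{sec:con} concludes. The volume comparison and the determinant bound are proved in Appendices~\ref{app:vol} and~\ref{app:det}.

We write $\|\cdot\|$ for the Euclidean norm and $\eta(h;a)=(1-a/|h|)_+h$ for soft thresholding, applied entrywise, with $\eta(\cdot\,;\infty)=0$. The notation $(\bm a,\bm b)\Rightarrow(A,B)$ means that the empirical law of the pairs $(a_i,b_i)$ converges weakly to the law of $(A,B)$. The variables $Z,Z'\sim\mathcal{CN}(0,1)$ are independent of each other and of the limiting signal, eigenvalue and noise variables. Volumes, derivatives and determinants refer to $\C^N=\mathbb R^{2N}$ unless marked by $\C$. Positive constants $c,C$ do not depend on $N$, and $f\lesssim g$ means $f\le N^Cg$ for large $N$.

\section{The debiased LASSO detector and its analysis}\label{sec:det}

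\subsection{The detector}

For $\Lambda>0$ put
\begin{equation}
\rca(\Lambda)=\frac1{2N}\sum_{i:\,\hat x_i\ne0}\Big(2-\frac{\lambda}{\Lambda|\hat x_i|+\lambda}\Big),
\qquad \RSS=\frac1M\|\bm y-\bm A\hx\|^2 .
\end{equation}
Let $\gamma$ be the limit of $M/N$. The detector CROD of \cite{Na} uses the coefficient $\hat\Lambda$ and the variance estimate $\hat\sigma_w^2$ defined by
\begin{equation}\label{eq:crod}
\hat\Lambda=\frac{\gamma-\rca(\hat\Lambda)}{1-\rca(\hat\Lambda)},\qquad
\hat\sigma_w^2=\sigma^2+\frac{\gamma(1-\gamma)}{(\gamma-\rca(\hat\Lambda))^2}\,\RSS ,
\end{equation}
where $\sigma^2$ is the noise variance. The second expression is a closed form of the variance formula of \cite{Na}, as we check in Section~\ref{sec:var}. A target is declared in cell $i$ when $|\hat x^{\rm d}_i|^2>-\hat\sigma_w^2\ln P_{fa}$. Our main results give the two guarantees stated in Theorems 2.6 and 2.7 of \cite{Na}.

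\begin{theorem}
Take a row-orthogonal converging sequence (Definition~\ref{def}) in which the fraction of empty cells has a positive limit. Almost surely, the fraction of empty cells in which CROD declares a target tends to $P_{fa}$. Moreover, every pair of false alarm and detection rates attained by thresholding $|\hat x_i|$ is attained by thresholding $|\hat x_i^{\rm d}|$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:law}--\ref{thm:var} and the last paragraph of Section~\ref{sec:law}, the empirical law of $|\hat x_i^{\rm d}|^2/\hat\sigma_w^2$ over the empty cells tends to the standard exponential law. This gives the first assertion. By optimality, $|\hat x_i^{\rm d}|=|\hat x_i|+\lambda/\hat\Lambda$ if $\hat x_i\neq0$, and $|\hat x_i^{\rm d}|\le\lambda/\hat\Lambda$ otherwise. So for $\kappa\ge0$ the tests $|\hat x_i|>\kappa$ and $|\hat x_i^{\rm d}|>\kappa+\lambda/\hat\Lambda$ coincide.
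\end{proof}

\subsection{Comparison with existing analyses}

The closest rigorous results concern real data and use the state evolution theorem for vector approximate message passing (VAMP) \cite{VAMP}.
\begin{enumerate}
\item Gerbelot, Abbara and Krzakala \cite{GAK} obtain the law of the estimator when a sufficiently large ridge term makes VAMP converge. They pass to other penalties, for the mean squared error, by analytic continuation.
\item Li and Sur \cite{LS} prove Gaussianity of the debiased estimator, with a coefficient and a variance computed from data. Beyond state evolution, this requires a solution of the fixed point equations, a Cauchy property of the iterates, and their convergence to the minimizer. The version of \cite{LS} that we follow assumes a strongly convex penalty or a nonsingular Gram matrix.
\end{enumerate}
Gaussian comparison is another route. It gives the high signal-to-noise error of the constrained LASSO for real row-orthogonal matrices \cite{TH}, and it has recently been extended to matrix variables under real Gaussian designs \cite{GMH}. We know of no earlier rigorous proof of the complex statements of \cite{Na}.

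The proof below analyzes no algorithm, so state evolution, the Cauchy property and convergence of iterates all disappear. Existence of the fixed point comes out of the argument. We need neither uniqueness of $\hx$ nor a lower bound on the curvature of $F$. Apart from textbook linear algebra, convexity and probability, we use two standard facts.
\begin{itemize}
\item \emph{Area formula} \cite{EG}. If $\Psi:\mathbb R^n\to\mathbb R^n$ is Lipschitz and $\mathcal N$ is Borel, then $\operatorname{vol}\Psi(\mathcal N)\le\int_{\mathcal N}|\det\Psi'|$. The usual change of variables holds when $\Psi$ is also injective.
\item \emph{L\'evy's inequality} \cite{Led}. A real $1$-Lipschitz function on the unit sphere of $\C^N$ differs from its mean by more than $t$ with probability at most $2e^{-cNt^2}$.
\end{itemize}

Several ideas are borrowed. The volume comparison is a one-sided form of the Kac--Rice method, which Asgari, Montanari and Saeed \cite{AMS} apply to smooth empirical risks with Gaussian data. Changing variables to the estimator and its subgradient is the estimator augmentation of Zhou \cite{Zhou} and Zhou and Min \cite{ZM}; we use Minty's parametrization \cite{Minty}. Our vectors $\bm w,\bm b$ correspond to the two messages of expectation consistent inference \cite{OW} and VAMP, and \eqref{eq:sys} is their fixed point system. Averaging a determinant through its principal minors is familiar from finite free probability \cite{MSS}, and \eqref{eq:amgm} is Hoeffding's use of the arithmetic--geometric mean inequality \cite{Hoe}.

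\section{The Gaussian limit, the coefficient and the variance}\label{sec:main}

\subsection{Main results}

\begin{definition}\label{def}
A sequence of instances is a \emph{converging sequence} if $M/N\to\gamma\in(0,1)$ and the following conditions hold.
\begin{enumerate}
\item $\bm x_0\Rightarrow X$ and $\|\bm x_0\|^2=O(N)$.
\item $\bm A=\bm V[\operatorname{diag}(\sqrt{s_1},\dots,\sqrt{s_M}),\bm 0]\bm U^H$, where $\bm V$ is unitary and $\bm U$ is a Haar unitary matrix independent of all the other data. With $s_j=0$ for $j>M$, we have $s_j\le L$ for a constant $L$, and $\bm s\Rightarrow S$ with $\E S>0$.
\item $\bm\xi\sim\mathcal{CN}(0,\sigma^2\bm I)$ is independent of the other data, and $\sigma>0$.
\end{enumerate}
The sequence is \emph{row-orthogonal} if $s_1=\dots=s_M=1$. In this case $\bm\xi$ may be any noise independent of $\bm A$ with $\|\bm\xi\|^2/M\to\sigma^2$. Random data are allowed if the conditions hold almost surely.
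\end{definition}

The row-orthogonal case is the uniform law on matrices with $\bm A\bm A^H=\bm I$, which is the model of \cite{Na}. Claim 3.2 of \cite{Na} is phrased for a general limiting spectrum, and condition 2 is the precise form in which we prove it. Some invariance is necessary: for $\bm A=[\bm I_M,\bm0]$ the last $N-M$ entries of $\hx^{\rm d}$ vanish.

The following theorems hold for every converging sequence and every choice of LASSO solutions. The first gives the limiting law.

\begin{theorem}\label{thm:law}
There are deterministic $\Lambda_*,\tau_*>0$ such that $\bm h=\hx+\hr/\Lambda_*$ almost surely satisfies
\begin{equation}\label{eq:law}
\hx=\eta(\bm h;\lambda/\Lambda_*),\qquad(\bm x_0,\bm h-\bm x_0)\Rightarrow(X,\tau_*Z),\qquad \|\bm h-\bm x_0\|^2/N\to\tau_*^2 .
\end{equation}
\end{theorem}

This is Claim 3.1 of \cite{Na}, with $\hat m=\hat Q=\Lambda_*$ and $2\hat\chi=\Lambda_*^2\tau_*^2$. The next two theorems recover both constants from the data.

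\begin{theorem}\label{thm:coef}
Almost surely, for large $N$, the equations
\begin{equation}\label{eq:coef}
\Lambda=\frac{t\rho}{\rho-1},\qquad \E\frac1{t-S}=\frac{1-\rho}{t},\qquad \rho=\rca(\Lambda)
\end{equation}
have exactly one solution $(\hat\Lambda,\hat t,\hat\rho)$ with $\hat\Lambda>0>\hat t$, and $\hat\Lambda\to\Lambda_*$. The estimator \eqref{eq:deb} with $\Lambda=\hat\Lambda$ satisfies both limits in \eqref{eq:law} in place of $\bm h$. For row-orthogonal designs, \eqref{eq:coef} reduces to the first equation of \eqref{eq:crod}. For i.i.d.\ $\mathcal{CN}(0,1/N)$ entries, it reduces to $\Lambda=\gamma-\rca(\Lambda)$.
\end{theorem}

\begin{theorem}\label{thm:var}
Let $\chi=\hat\rho/\hat\Lambda$ and $G''=\chi^{-2}-1/\E(\hat t-S)^{-2}$, the expectation being over $S$. Almost surely,
\begin{equation}\label{eq:var}
\hat\sigma_w^2:=\frac{\gamma G''(\RSS-\sigma^2)+\hat\Lambda^2\sigma^2}{\hat\Lambda^2(\hat\Lambda-\chi G'')}\longrightarrow\tau_*^2 .
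\end{equation}
For row-orthogonal designs, $\hat\sigma_w^2$ equals the expression in \eqref{eq:crod}.
\end{theorem}

The quotient in \eqref{eq:var} is $2\hat\chi/\hat Q^2$ in Claim 3.5 of \cite{Na}, where $G'=\hat\Lambda$.

\subsection{Proof of Theorem \ref{thm:law}}\label{sec:law}

Multiplying $\bm y$ by $\bm V^H$, we may take $\bm V=\bm I$. Extend $\bm\xi$ to length $N$ by independent $\mathcal{CN}(0,\sigma^2)$ entries. For a row-orthogonal design with general noise, instead rotate $\bm\xi$ to a constant nonnegative vector, absorb the rotation in $\bm U$, and extend by entries $\sigma$. In both cases, almost surely, $(\bm s,\bm\xi)\Rightarrow(S,\Xi)$ with $\Xi$ independent of $S$, and $\|\bm\xi\|^2/N\to\E|\Xi|^2=\sigma^2$.

We condition on all data except $\bm U$; constants may depend on these data. Write
\[
\bm S=\operatorname{diag}(\bm s),\qquad \bm J=\bm A^H\bm A=\bm U\bm S\bm U^H,\qquad \bm\zeta=\bm S^{1/2}\bm\xi .
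\]

\subsubsection{Coordinates}

For $\bm u\in\C^N$ put
\begin{equation}
\bm x=\eta(\bm u;\lambda),\qquad\bm r=\bm u-\bm x,\qquad\bm e=\bm x-\bm x_0,\qquad \Phi(\bm u)=\bm r+\bm J\bm e-\bm U\bm\zeta .
\end{equation}
The map $\bm u\mapsto(\bm x,\bm r)$ is a bijection onto the pairs with $\bm r\in\lambda\partial\|\bm x\|_1$. Such pairs satisfy $|r_i|\le\lambda$ and $\bm x=\eta(\bm x+a\bm r;\lambda a)$ for all $a>0$. We have $\Phi(\bm u)\in\partial F(\bm x)$, and the pairs $(\hx,\hr)$ correspond to the zeros of $\Phi$. We work in the set
\[
\mathcal D=\{\bm u:\ \|\bm x\|_1\le KN,\ \ \|\bm e\|\ge\sqrt N/K,\ \ \|\bm r\|\ge\lambda/2\},
\]
where $K$ is a large constant.

For $\nu>0$ let $\rho=\rho(\nu)$ be the least $\rho\ge0$ such that
\begin{equation}\label{eq:rho}
\frac1N\sum_j\frac{s_j}{\nu+\rho s_j}\le1 .
\end{equation}
This function is continuous, and equality holds in \eqref{eq:rho} when $\rho>0$. Consequently
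\begin{equation}\label{eq:rho2}
\frac1N\sum_j\frac1{\nu+\rho s_j}=\frac{1-\rho}{\nu}=:\alpha,\qquad \rho\le\frac MN,\qquad \nu+L\rho\ge\frac1N\sum_js_j\ge c .
\end{equation}
Define $\bm w=\bm e+\alpha\bm r$ and $\bm b=\bm e-\rho\bm r/\nu$. Then $\bm w$ is the debiased error for $\Lambda=1/\alpha$, and
\begin{gather}
\bm e=\rho\bm w+(1-\rho)\bm b,\qquad\bm r=\nu(\bm w-\bm b),\label{eq:wb}\\
\bm U^H\Phi(\bm u)=(\nu+\rho\bm S)\bm U^H\bm w+((1-\rho)\bm S-\nu)\bm U^H\bm b-\bm\zeta .\label{eq:phi}
\end{gather}

For $\bm u\in\mathcal D$, the quantity
\[
\nu^2\re\bm w^H\bm b=\nu^2\|\bm e\|^2+\nu(1-2\rho)\re\bm e^H\bm r-\rho(1-\rho)\|\bm r\|^2
\]
is negative for small $\nu$, by \eqref{eq:rho2}, and positive for large $\nu$. \emph{From now on $\nu=\nu(\bm u)$ is its least zero.} By \eqref{eq:wb} and Pythagoras, $\min(\rho,1-\rho)\|\bm r\|\le\nu\|\bm e\|\le\|\bm r\|$. Since $\nu$ or $\rho$ is bounded below by \eqref{eq:rho2}, we obtain, uniformly on $\mathcal D$,
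\begin{equation}\label{eq:crude}
c/N\le\nu\le C,\qquad c\le\alpha\le CN,\qquad\|\bm w\|\le\|\bm r\|/\nu\le CN^{3/2}.
\end{equation}
When $\bm w\ne\bm0$, the relation $\re\bm w^H\bm b=0$ lets us write
\begin{equation}\label{eq:split}
\bm w=\tau\bm z,\qquad\bm b=\ii\omega\bm z+\beta\sqrt N\,\bm n .
\end{equation}
Here $\|\bm z\|^2=N$, $\tau>0$, $\omega\in\mathbb R$, $\beta\ge0$, and $\bm n$ is a unit vector with $\bm z^H\bm n=0$, chosen measurably if $\beta=0$. For fixed $\bm u$, none of these quantities depends on $\bm U$.

\subsubsection{Good points}

Let $\bm\ell$ be a list of labels with $\bm\ell\Rightarrow\ell_\infty$. For a unit vector $\bm v$, let $d(\bm v)$ be the bounded Lipschitz distance between the empirical law of $(\ell_i,\sqrt Nv_i)$ and the law of $(\ell_\infty,Z)$. The function $d$ is $1$-Lipschitz. Its mean $\bar d$ over the sphere tends to zero, by the law of large numbers for a normalized Gaussian vector.

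Call $\bm v$ \emph{$\bm\ell$-typical} if $d(\bm v)\le\bar d+2N^{-1/4}$. By L\'evy's inequality, the unit vectors within distance $2/N$ of an atypical one have probability at most
\[
p_N=2e^{-c\sqrt N}.
\]
Call $\bm u\in\mathcal D$ \emph{good} if $\bm w\neq\bm0$, the vector $\bm w/\|\bm w\|$ is $\bm x_0$-typical, and $\bm U^H\bm n$ is $(\bm s,\bm\xi)$-typical.

\begin{lemma}\label{lem:good}
For a suitable $K$, almost surely for all large $N$, every LASSO solution admits a good point $\bm u$ with $\|\Phi(\bm u)\|\le N^{-3}$ and $\|\bm x-\hx\|+\|\bm r-\hr\|\le(L+2)/N$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:vol}.
\end{proof}

Fix such a sequence of good points and put $\bm z'=\sqrt N\bm U^H\bm n$. Then $(\bm x_0,\bm z)\Rightarrow(X,Z)$ and $(\bm s,\bm\xi,\bm z')\Rightarrow(S,\Xi,Z')$. The second moments of $\bm z,\bm z',\bm\xi$ converge to those of their limits, so their entries are uniformly square integrable. It remains to show that the scalar parameters converge to nondegenerate constants.

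\subsubsection{Limit points of the parameters}

We have
\begin{equation}\label{eq:two}
\bm x=\eta(\bm x_0+\tau\bm z;\lambda\alpha),\qquad \bm z^H\bm e/N=\rho\tau+\ii(1-\rho)\omega .
\end{equation}
Also, by \eqref{eq:rho2},
\begin{equation}\label{eq:no}
\text{no subsequence has both }\alpha\to\infty\text{ and }\rho\to0 .
\end{equation}

Suppose that $\tau\to\infty$ along a subsequence. The vector $\bm x/\tau=\eta(\bm x_0/\tau+\bm z;\lambda\alpha/\tau)$ has $\ell_1$ norm $o(N)$, which forces $\alpha/\tau\to\infty$. Then $\|\bm e\|=o(\tau\sqrt N)$, so $\rho\to0$ by \eqref{eq:two}. This contradicts \eqref{eq:no}. Hence $\tau$ is bounded. So are $\|\bm e\|^2/N$ and, by \eqref{eq:wb}, $\omega^2+\beta^2=\|\bm b\|^2/N$.

Take any subsequence along which $\nu,\rho,\tau,\beta,\omega$ converge, and use the same letters for the limits. Then $\alpha$ converges in $(0,\infty]$. Put
\[
E_1=\eta(X+\tau Z;\lambda\alpha)-X,\qquad f(h)=\Big(1-\frac{\lambda\alpha}{2|h|}\Big)\mathbf 1\{|h|>\lambda\alpha\}.
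\]
The function $f$ is the Wirtinger derivative $\partial_h\eta(h;\lambda\alpha)$. Gaussian integration by parts gives
\[
\bm z^H\bm e/N\to\E Z^*E_1=\tau\,\E f(X+\tau Z),
\]
which is real. Thus $\omega=0$ and $\|\bm U^H\bm b-\beta\bm z'\|=o(\sqrt N)$.

If $\tau=0$, then \eqref{eq:phi} gives $((1-\rho)S-\nu)\beta Z'=\sqrt S\,\Xi$. Averaging over $Z'$ yields $\sqrt S\,\Xi=0$, which is false. Therefore $\tau>0$, and by \eqref{eq:two},
\begin{equation}\label{eq:stein}
\rho=\E f(X+\tau Z).
\end{equation}
If $\alpha=\infty$, this gives $\rho=0$, contrary to \eqref{eq:no}. So $\alpha<\infty$ and $\nu>0$, and \eqref{eq:stein} gives $\rho>0$.

By \eqref{eq:wb}, \eqref{eq:phi} and \eqref{eq:two}, we now have $(\bm w,\bm b)\Rightarrow(W_1,B_1)$ and $(\bm s,\bm\xi,\bm U^H\bm w,\bm U^H\bm b)\Rightarrow(S,\Xi,W_2,B_2)$, where
\begin{equation}\label{eq:models}
W_1=\tau Z,\quad B_1=\frac{E_1-\rho W_1}{1-\rho},\qquad
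B_2=\beta Z',\quad W_2=B_2+\frac{\sqrt S\,\Xi-SB_2}{\nu+\rho S}.
\end{equation}
Second moments converge as well; for the first pair, use $|e_i|\le|w_i|+\lambda\alpha$. Since $\bm U$ preserves norms and \eqref{eq:rho} is eventually an equality, the limit point solves
\begin{equation}\label{eq:sys}
\E\frac S{\nu+\rho S}=1,\qquad\E Z^*B_1=0,\qquad\E|B_1|^2=\beta^2,\qquad\E|W_2|^2=\tau^2 .
\end{equation}
The first equation also gives $\E Z'^*W_2=0$.

\subsubsection{There is only one limit point}

For $k=1,2$ put $E_k=\rho W_k+(1-\rho)B_k$ and $R_k=\nu(W_k-B_k)$. Then $R_1\in\lambda\partial|X+E_1|$ and $R_2=\sqrt S\,\Xi-SE_2$. Take a second solution of \eqref{eq:sys}, marked by tildes, with $\tilde\nu,\tilde\tau>0$, $\tilde\beta\ge0$ and $0<\tilde\rho<1$. Build it from the same $X,Z,S,\Xi,Z'$, and let
\[
Q_k=\re\E(E_k-\tilde E_k)^*(R_k-\tilde R_k).
\]
Monotonicity of the subdifferential gives $Q_1\ge0$, while $Q_2=-\E S|E_2-\tilde E_2|^2\le0$. For each $k$, both $W_k,\tilde W_k$ are orthogonal to both $B_k,\tilde B_k$. Hence
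\[
Q_k=Q_0-(\rho\tilde\nu+\tilde\rho\nu)\re\E W_k^*\tilde W_k+\big((1-\rho)\tilde\nu+(1-\tilde\rho)\nu\big)\re\E B_k^*\tilde B_k ,
\]
where $Q_0$ does not depend on $k$, by \eqref{eq:sys}. The first correlation attains its Cauchy--Schwarz bound $\tau\tilde\tau$ at $k=1$. The second attains its bound $\beta\tilde\beta$ at $k=2$. So $Q_1\le Q_2$, and both vanish.

It follows that $R_2=\tilde R_2$, that is,
\[
\frac{\sqrt S\,\Xi-\beta SZ'}{1+(\rho/\nu)S}=\frac{\sqrt S\,\Xi-\tilde\beta SZ'}{1+(\tilde\rho/\tilde\nu)S}.
\]
Averaging over $Z'$ gives $\rho/\nu=\tilde\rho/\tilde\nu$, and then $\beta=\tilde\beta$. The first equation of \eqref{eq:sys} determines $\nu$ from $\rho/\nu$, and the last determines $\tau$.

The parameters therefore converge to the unique solution $(\nu_*,\rho_*,\tau_*,\beta_*)$ of the deterministic system \eqref{eq:sys}. With $\Lambda_*=\nu_*/(1-\rho_*)$, Lemma~\ref{lem:good} gives $\|\bm h-\bm x_0-\tau_*\bm z\|=o(\sqrt N)$. This proves Theorem~\ref{thm:law}.\qed

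\medskip
If the fraction of empty cells has a positive limit, we may use the labels $(x_{0,i},\mathbf 1\{x_{0,i}=0\})$ in the definition of a good point. The same proof then gives the Gaussian limit on the empty cells alone.

\subsection{Proof of Theorem \ref{thm:coef}}

For $t<0$, the first two equations of \eqref{eq:coef} say that $\rho=\rho_t$ and $\Lambda=\Lambda_t$, where
\[
\rho_t=\E\frac S{S-t}\in(0,1),\qquad\Lambda_t=t+\frac1{\E(S-t)^{-1}}>0 .
\]
The function $\rho_t$ is strictly increasing. The derivative of $\Lambda_t$ is $1-\E(S-t)^{-2}/(\E(S-t)^{-1})^2\le0$. Since $\rca$ is continuous and nondecreasing, $\rca(\Lambda_t)$ is continuous and nonincreasing in $t$.

At $t_*=-\nu_*/\rho_*$ we have $(\rho_t,\Lambda_t)=(\rho_*,\Lambda_*)$, by \eqref{eq:sys}. The function $f$ is bounded and continuous off a circle, so Theorem~\ref{thm:law} and \eqref{eq:stein} give
\[
\rca(\Lambda_*)=\frac1N\sum_if(h_i)\to\rho_* .
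\]
Thus, on any fixed small interval around $t_*$, the strictly decreasing function $\rca(\Lambda_t)-\rho_t$ eventually changes sign. Its unique zero $\hat t$ tends to $t_*$, and $\hat\Lambda\to\Lambda_*$. As $|\hat r_i|\le\lambda$, we get $\max_i|\hat x^{\rm d}_i-h_i|\to0$.

For row-orthogonal designs, $\rho_t=\gamma/(1-t)$, so $\Lambda_t=(\gamma-\rho_t)/(1-\rho_t)$. Gaussian matrices satisfy Definition~\ref{def} with $S$ of Mar\v cenko--Pastur law, for which $\chi=\E(S-t)^{-1}$ obeys $t+1/\chi=\gamma/(1+\chi)$ \cite{BS}. Since $\chi\Lambda_t=\rho_t$, this reads $\Lambda_t+\rho_t=\gamma$.\qed

\subsection{Proof of Theorem \ref{thm:var}}\label{sec:var}

For any $t<0$, write $\rho=\rho_t$, $\Lambda=\Lambda_t$, $\nu=-t\rho$ and $q=\nu/(\nu+\rho S)$. Then $\E q=1-\rho$. Set
\[
g=\E q^2,\qquad v=g-(1-\rho)^2,\qquad \mu=\E Sq^2=\frac\nu\rho(1-\rho-g)>0 .
\]
Substitution gives $G''=\Lambda^2v/(\rho^2g)$ and $\Lambda-\chi G''=\mu/g$. So, with $t=\hat t$,
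\begin{equation}\label{eq:var2}
\mu\,\hat\sigma_w^2=\gamma v(\RSS-\sigma^2)/\rho^2+\sigma^2g .
\end{equation}
For row-orthogonal designs, $v=\rho^2(1-\gamma)/\gamma$, $\mu=(\gamma-\rho)^2/\gamma$ and $g=1-\gamma+\mu$. This turns \eqref{eq:var2} into \eqref{eq:crod}.

Now take $t=t_*$ and drop the stars. By \eqref{eq:models},
\[
\Xi-\sqrt SE_2=q(\Xi-\beta\sqrt SZ'),\qquad W_2=\frac{q-\E q}{\rho}\,\beta Z'+\frac{q\sqrt S}{\nu}\,\Xi .
\]
Take second moments. In the first identity, subtract the contribution $(1-\gamma)\sigma^2$ of the $N-M$ added noise entries. We find
\[
\gamma(\RSS-\sigma^2)\to\beta^2\mu-\sigma^2(1-g),\qquad\tau^2=\beta^2v/\rho^2+\sigma^2\mu/\nu^2 .
\]
Since $\rho^2g-v(1-g)=(1-\rho-g)^2=\rho^2\mu^2/\nu^2$, the right side of \eqref{eq:var2} tends to $\mu\tau^2$.\qed

\section{Conclusion}\label{sec:con}

The Gaussian law, the coefficient and the variance formula of \cite{Na} all follow from one comparison of volumes. The randomness of the design enters through the uniform law on spheres and a bound on mean principal minors. Both use Haar invariance, so the partial Fourier matrices simulated in \cite{Na} lie outside the proof, as they lie outside the random model analyzed there.

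\appendix

\section{Proof of Lemma \ref{lem:good}}\label{app:vol}

Put $\varepsilon=N^{-3}$ and $\delta=N^{-2}$. Let $V_\varepsilon$ be the volume of a ball of radius $\varepsilon$ in $\C^N$, and $\Omega_N$ the area of the unit sphere.

For almost every $\bm u$ the derivative $\bm D=\partial\bm x/\partial\bm u$ exists. It is diagonal in the real basis formed by the radial and tangential directions of each coordinate, with entries $d_l\in[0,1]$. For $a>0$ the map $\bm u\mapsto\bm w_a=\bm e+a\bm r$ is a bi-Lipschitz bijection of $\C^N$, with Jacobian
\[
j_a(\bm u)=\prod_{l=1}^{2N}\big(d_l+a(1-d_l)\big).
\]
The points with $\bm w=\bm0$ lie on the locally Lipschitz curve $a\mapsto\bm w_a^{-1}(\bm0)$, a null set that we discard. Define
\[
\bm H(\bm u)=\bm I-\bm D+(\bm J+\delta)\bm D,\qquad\Delta=\prod_{j=1}^N(\nu+\rho s_j).
\]
The next bound is proved in Appendix~\ref{app:det}.

\begin{lemma}\label{lem:det}
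We have $\det\bm H>0$ and, uniformly in $\bm u\in\mathcal D$,
\[
\E[\det\bm H\mid\bm U^H\bm w,\bm U^H\bm n]\lesssim\Delta^2j_\alpha(\bm u).
\]
\end{lemma}

\subsection{Approximate solutions have large volume}

Given a solution $\hx$, let
\[
\mathcal N=\{\bm u:\|\Phi(\bm u)\|\le\varepsilon,\ \|\bm x-\hx\|\le1/N\},\qquad\Psi(\bm u)=\Phi(\bm u)+\delta(\bm x-\hx).
\]
The Lipschitz map $\Psi$ has derivative $\bm H$. It is onto, because the minimizer of $F(\bm x)+\frac\delta2\|\bm x-\hx\|^2-\re\bm g^H\bm x$ yields a solution of $\Psi(\bm u)=\bm g$. Convexity of $F$ gives $\re\Phi(\bm u)^H(\bm x-\hx)\ge0$, so
\[
\|\Psi(\bm u)\|^2\ge\|\Phi(\bm u)\|^2+\delta^2\|\bm x-\hx\|^2 .
\]
Hence $\Psi(\mathcal N)$ contains the ball of radius $\varepsilon$ about $\bm 0$, and the area formula gives
\begin{equation}\label{eq:lower}
\int_{\mathcal N}\det\bm H\,\dd\bm u\ge V_\varepsilon .
\end{equation}
On $\mathcal N$ we also have $\|\bm r-\hr\|=\|\Phi(\bm u)-\bm J(\bm x-\hx)\|\le(L+1)/N$.

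For a suitable $K$, almost surely $\mathcal N\subset\mathcal D$ for all large $N$ and all $\hx$. To see this, note that $\|\bm\zeta\|^2/N\to\sigma^2\E S>0$, and check the three conditions.
\begin{enumerate}
\item The inequality $F(\hx)\le F(\bm x_0)$ gives $\|\hx\|_1=O(N)$.
\item The direction of $\bm U\bm\zeta$ is uniform, hence eventually typical. So a fixed fraction of the entries of $\bm U\bm\zeta$ exceed $\lambda+1$ in modulus. From $\bm J(\hx-\bm x_0)=\bm U\bm\zeta-\hr$ we get $\|\hx-\bm x_0\|\ge c\sqrt N$.
\item If $\hx\ne\bm0$, then $\|\hr\|\ge\lambda$. Otherwise $\|\hr\|=\|\bm\zeta+\bm S\bm U^H\bm x_0\|$. This tends to infinity, because $\bm\zeta^H\bm S\bm U^H\bm x_0=o(N)$ by L\'evy's inequality.
\end{enumerate}

\subsection{Points that are not good have small volume}

Fix $\bm u\in\mathcal D$ and condition on the uniform unit vector $\bm n'=\bm U^H\bm n$. Then $\bm w'=\bm U^H\bm w$ is uniform on the sphere of radius $\|\bm w\|$ in $\bm n'^\perp$. By \eqref{eq:phi} and \eqref{eq:split}, the $j$th entry of $\bm U^H\Phi(\bm u)$ is an affine function of $w'_j$ with slope
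\[
\nu+\rho s_j+\ii(\omega/\tau)((1-\rho)s_j-\nu).
\]
This slope has modulus at least $\nu+\rho s_j$. So $\|\Phi(\bm u)\|\le\varepsilon$ confines $\bm w'$ to an ellipsoid
\[
\mathcal E=\{\bm v:\|(\nu+\rho\bm S)(\bm v-\bm v_0)\|\le\varepsilon\},\qquad\operatorname{vol}\mathcal E=V_\varepsilon/\Delta^2,
\]
whose center depends only on $\bm u$ and $\bm n'$.

Let $\theta=\varepsilon/(2N(\nu+L))$. Thicken the part of the sphere lying in $\mathcal E$ by a length $\theta$ radially outwards, and by a disc of radius $\theta$ in $\C\bm n'$. The result lies in the dilate of $\mathcal E$ by $1+1/N$ about its center. Therefore
\[
\mathbb P(\bm w'\in\mathcal E\mid\bm n')\;\Omega_{N-1}\|\bm w\|^{2N-3}\,\pi\theta^3\le(1+1/N)^{2N}V_\varepsilon/\Delta^2 .
\]
Here $\theta^{-1}\lesssim1$ and $\Omega_{N-1}=(N-1)\Omega_N/\pi$. Multiplying by the bound of Lemma~\ref{lem:det} cancels $\Delta^2$ and gives
\begin{equation}\label{eq:point}
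\E\big[\mathbf 1\{\|\Phi(\bm u)\|\le\varepsilon,\ \bm u\text{ not good}\}\det\bm H\big]
\lesssim V_\varepsilon\Big(\mathbf 1\Big\{\frac{\bm w}{\|\bm w\|}\text{ atypical}\Big\}+p_N\Big)\frac{j_\alpha(\bm u)}{\Omega_N\|\bm w\|^{2N-3}} .
\end{equation}

Since $\alpha$ depends on $\bm u$, we average over nearby coefficients before changing variables. For $\alpha\le a\le\alpha+\|\bm w\|/(N\|\bm r\|)$ we have $j_a\ge j_\alpha$ and $\|\bm w_a-\bm w\|\le\|\bm w\|/N$. In particular, the directions of $\bm w_a$ and $\bm w$ differ by at most $2/N$. Let $\mathcal A$ be the set of unit vectors within $2/N$ of an $\bm x_0$-atypical one. By \eqref{eq:crude} and $\|\bm r\|\le\lambda\sqrt N$, the right side of \eqref{eq:point} is
\[
\lesssim V_\varepsilon\int_0^{CN}\Big(\mathbf 1\Big\{\frac{\bm w_a}{\|\bm w_a\|}\in\mathcal A\Big\}+p_N\Big)
\frac{\mathbf 1\{\|\bm w_a\|\le CN^{3/2}\}}{\Omega_N\|\bm w_a\|^{2N-2}}\,j_a(\bm u)\,\dd a .
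\]
Integrate over $\bm u$. For each fixed $a$, substitute $\bm w_a$ for $\bm u$ and use polar coordinates. We obtain
\[
\E\int_{\mathcal D}\mathbf 1\{\|\Phi(\bm u)\|\le\varepsilon,\ \bm u\text{ not good}\}\det\bm H\,\dd\bm u
\lesssim V_\varepsilon\,p_N\int_0^{CN}\!\!\int_0^{CN^{3/2}}\!\!R\,\dd R\,\dd a\lesssim V_\varepsilon\,p_N .
\]
By Markov's inequality and the Borel--Cantelli lemma, the integral over $\mathcal D$ is almost surely less than $V_\varepsilon$ for large $N$. It does not depend on $\hx$. By \eqref{eq:lower}, every set $\mathcal N$ then contains a good point.\qed

\section{Proof of Lemma \ref{lem:det}}\label{app:det}

\subsection{Reduction to principal minors}

The matrix $\bm H$ has the same determinant as the symmetric matrix $\bm I-\bm D+\delta\bm D+\bm D^{1/2}\bm J\bm D^{1/2}$. Indeed, both determinants equal
\begin{equation}\label{eq:minors}
\sum_{T\subset\{1,\dots,2N\}}\det\bm J_T\prod_{l\in T}d_l\prod_{l\notin T}(1-d_l+\delta d_l),
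\end{equation}
where $\bm J_T$ is a principal submatrix in the real basis that diagonalizes $\bm D$. The symmetric matrix has its spectrum in $[\delta,1+L]$, so $\det\bm H>0$.

Any two values of $(\bm U^H\bm w,\bm U^H\bm n)$ are related by a unitary $\bm R$ with $\operatorname{rank}_\C(\bm R-\bm I)\le4$. Replacing $\bm U^H$ by $\bm R\bm U^H$ carries one conditional law to the other. It changes $\bm J$ by real rank at most $16$, and hence changes the determinant by a factor of at most $((1+L)/\delta)^{16}\lesssim1$. So it suffices to bound the unconditional mean.

We shall prove that
\begin{equation}\label{eq:goal}
\E\det\bm J_T\lesssim\Delta^2\alpha^{2N-|T|}.
\end{equation}
Inserted in \eqref{eq:minors}, this gives $\E\det\bm H\lesssim\Delta^2(1+\alpha\delta)^{2N}j_\alpha$. The lemma follows because $\alpha\delta\le C/N$.

Suppose $T$ contains both directions of $k$ complex coordinates and one direction of $l$ others. By unitary invariance, $\E\det\bm J_T$ depends only on $(k,l)$; call it $m(k,l)$. We write $e_k$ for the $k$th elementary symmetric polynomial.

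\subsection{The case $l=0$}

The Cauchy--Binet formula gives
\[
m(k,0)=\E\Big(\sum_{|I|=k}Y_I\prod_{j\in I}s_j\Big)^2,\qquad Y_I=|{\det}_\C\,\bm U_{\{1,\dots,k\},I}|^2 .
\]
The $Y_I$ are identically distributed and sum to $1$, so their mean is $\binom Nk^{-1}$.

A standard complex Gaussian $k\times N$ matrix $\bm G$ is $(\bm G\bm G^H)^{1/2}$ times an independent matrix distributed as $k$ rows of $\bm U$. So the squared modulus of a $k\times k$ minor of $\bm G$ is distributed as $Y_I$ times an independent factor. By Gram--Schmidt, it is also a product of independent Gamma variables of shapes $1,\dots,k$. The ratio $\E Y^2/(\E Y)^2$ is at least $1$ and is multiplicative over independent factors. For $Y_I$ it is therefore at most $\prod_{j\le k}(j+1)/j=k+1$. Minkowski's inequality now gives
\[
m(k,0)\le(k+1)\,e_k(\bm s)^2\binom Nk^{-2}.
\]

For $z>0$, the arithmetic--geometric mean inequality with \eqref{eq:rho} and \eqref{eq:rho2} gives
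\begin{equation}\label{eq:amgm}
e_k(\bm s)z^k\le\prod_j(1+zs_j)\le\Delta\Big(\frac1N\sum_j\frac{1+zs_j}{\nu+\rho s_j}\Big)^N\le\Delta(\alpha+z)^N .
\end{equation}
Choose $z/(\alpha+z)=k/N$, passing to a limit if $k\in\{0,N\}$. The $k$th term of the binomial expansion is then the largest, so $e_k(\bm s)\le(N+1)\binom Nk\Delta\alpha^{N-k}$. This proves \eqref{eq:goal} for $l=0$.

\subsection{The general case}

We show that two single directions can be exchanged for one full coordinate:
\begin{equation}\label{eq:merge}
m(k,l+2)\le\frac{n+1}{n-1}\,m(k+1,l),\qquad n=N-k-l\ge2 .
\end{equation}
Take $T$ of type $(k,l)$, and let $\C^n$ be spanned by the coordinates it does not touch. For $\bm v\in\C^n$, project $\bm J^{1/2}\bm v$ orthogonally off the real span of the vectors $\bm J^{1/2}\bm t$, where $\bm t$ runs over the basis vectors in $T$. Let $\bm B\succeq0$ be the real $2n\times2n$ Gram matrix of these projections. Adjoining $\bm v,\bm v'$ to $T$ multiplies $\det\bm J_T$ by
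\[
[\bm v,\bm v']=(\bm v^T\bm B\bm v)(\bm v'^T\bm B\bm v')-(\bm v^T\bm B\bm v')^2\ge0 .
\]
Summing over all ordered pairs of real basis vectors gives $\Gamma=(\operatorname{tr}\bm B)^2-\operatorname{tr}\bm B^2$. Of these pairs, $4n(n-1)$ lie in different coordinates. Hence
\[
4n(n-1)\,m(k,l+2)\le\E[\Gamma\det\bm J_T].
\]
Let $\bm O$ be the antisymmetric orthogonal matrix of multiplication by $\ii$, and let $\bm g$ be an independent standard Gaussian vector in $\mathbb R^{2n}$. Wick's formula gives
\[
\E_{\bm g}[\bm g,\bm O\bm g]=\Gamma+3\operatorname{tr}(\bm B\bm O^T\bm B\bm O)\ge\Gamma .
\]
The law of $\bm J$ is invariant under the unitary group of $\C^n$, so
\[
\E[\Gamma\det\bm J_T]\le\E\|\bm g\|^4\,m(k+1,l)=4n(n+1)\,m(k+1,l).
\]
This proves \eqref{eq:merge}.

For even $l$, apply \eqref{eq:merge} until no single direction remains. The value of $n$ grows by one at each step, so the total factor is at most $\prod_{n=2}^N\frac{n+1}{n-1}\le N^2$. For odd $l$, first use $m(k,l)\le L\,m(k,l-1)$, which costs a factor $L\alpha\lesssim1$ in \eqref{eq:goal}. Thus \eqref{eq:goal} holds for all $T$.\qed

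\end{document}
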